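\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Greedy Training of Integrated Cauchy Networks Resolves One-Dimensional Convection--Diffusion Layers in Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integrated Cauchy networks represent thin layers with few atoms. We prove that a greedy method finds such a representation from the standard physics-informed loss, with no input about the positions or widths of the layers. We consider the Dirichlet problem for $-\eps u''+bu'+cu=f$ on an interval, with small $\eps$. The coefficients are analytic, $b$ has $n\ge0$ zeros, all simple, and $c$ is nonnegative and positive at these zeros. Each training step adds at most $3n+1$ atoms, refits the linear coefficients, and is assumed to achieve a fixed fraction of the best possible decrease of the exactly integrated loss.

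For sources that are piecewise analytic in sectors and data bounded by a power of $1/\eps$, the $H^2$ error is at most $\eta$ after $O(\log^3\frac1{\eps\eta})$ steps if $n=0$, and after $O(\log^5\frac1{\eps\eta})$ steps in general. Already for constant coefficients, order $\log(1/\eps)$ atoms are necessary. For arbitrary $L^2$ sources we bound the trained loss in terms of the best $m$-atom loss. The proof uses a Gram determinant that contracts at every step until the tolerance is reached, including steps at which the loss stagnates.
\end{abstract}

\section{Introduction}

Convection--diffusion equations describe transport by a flow in the presence of weak dissipation. Their basic one-dimensional model is
\begin{equation}\label{eq:bvp}
Lu:=-\eps u''+bu'+cu=f\quad\text{in }(0,1),\qquad u(0)=g_0,\quad u(1)=g_1 .
\end{equation}
For small $\eps$, the solution $u^*$ typically has layers of thickness $O(\eps)$ at outflow endpoints and of thickness $O(\sqrt\eps)$ at turning points, which are the zeros of $b$. The source can force further layers anywhere. Classical robust methods build this structure into the mesh or the scheme \cite{RST}.

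Physics-informed neural networks \cite{RPK} instead minimize
\begin{equation}\label{eq:loss}
J(u)=\|Lu-f\|_{L^2(0,1)}^2+|u(0)-g_0|^2+|u(1)-g_1|^2
\end{equation}
and leave the discovery of the layers to training. Building on Cauchy activations \cite{XNet}, Guo, Li and Xia \cite{GLX} proposed for this purpose the integrated Cauchy atoms
\begin{equation}\label{eq:atom}
A\arctan\frac{x-s}{\rho}+\frac B2\log\bigl((x-s)^2+\rho^2\bigr),
\end{equation}
with trainable location $s$ and width $\rho$. They proved exponential approximation rates on a layer patch, uniformly in its thickness. They left open whether an optimizer converges and how its iteration count depends on $\eps$. Robust expression rates for other activations \cite{OSX,RSX} also concern the existence of good networks, while enriched architectures such as \cite{XR} are supplied with the form of the layers.

Greedy training has a global convergence theory \cite{BCDD,SX,LS}, which has been applied to differential equations in \cite{SHJHX}. Related results cover rational and reproducing-kernel dictionaries \cite{Qian,QD,LL}, and a residual-driven construction of Cauchy networks is proposed in \cite{RFRP}. The greedy error bounds just cited scale with a variation norm of the target. Their rates are algebraic in general, and root-exponential in \cite{LL}, where the poles lie on a prescribed half-line. For \eqref{eq:loss}, the variation norm of a single outflow layer is at least of order $\eps^{-1/2}$ (Proposition~\ref{prop:lower}). An algebraic bound of this kind therefore certifies only a number of steps that is a power of $1/\eps$.

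We prove that polylogarithmically many steps suffice. Our standing assumption is
\begin{equation}\label{eq:ass}
\begin{gathered}
b,c\text{ are real analytic on }[0,1],\qquad b\text{ has $n\ge0$ zeros in $[0,1]$, all simple},\\
c\ge0\text{ on }[0,1],\qquad c>0\text{ at the zeros of }b .
\end{gathered}
\end{equation}
Turning points of either sign are allowed, also at the endpoints. Training starts from a constant. Each step adds at most $3n+1$ atoms, chosen to decrease $J$ nearly as much as possible once all linear coefficients are refitted. Write
\begin{equation}\label{eq:pars}
p=1+n\log\frac1\eps,\qquad \Lambda=\log\frac1{\eps\eta},\qquad
\sigma_m=\inf\{J(u)^{1/2}:u\text{ has at most $m$ atoms}\}.
\end{equation}
For small $\eps$, every $f\in L^2$ and every $m$, the iterates satisfy
\[
J(u_k)^{1/2}\le C\eps^{-9/2}\sigma_m+\eta J(0)^{1/2}
\qquad\text{when }k\ge Cp\Lambda(m+p\Lambda^2).
\]
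The power of $\eps$ costs only logarithms when $\sigma_m$ decays root-exponentially. We know of no earlier polylogarithmic bound for training freely placed neurons on the loss \eqref{eq:loss}.

The contributions, all under \eqref{eq:ass} and for the exactly integrated loss, are the following.
\begin{itemize}
\item \textbf{Training in polylogarithmically many steps.} For piecewise sectorially analytic data of size polynomial in $1/\eps$, accuracy $\eta$ in $H^2$ is reached in $O(p^2\Lambda^3)$ steps (Theorem~\ref{thm:layer}). Each step is a search in $6n+2$ real variables, whatever the width of the network.
\item \textbf{A measure of progress on plateaus.} Up to perturbations of low rank, the loss is uniformly equivalent to the dual of a Bergman norm. The perturbations can be as large as a power of $1/\eps$. A determinant argument shows that the step count depends only on the logarithm of their size (Theorem~\ref{thm:det}).
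\item \textbf{Near-best training after a warm start.} If training starts from $O(p\log^2(1/\eps))$ atoms that depend only on $L$, then $J(u_k)\le\sigma_m^2+e^{-k/(Cm)}J(0)$ for all data, with $C$ independent of $\eps$ (Theorem~\ref{thm:warm}).
\end{itemize}

Section~\ref{sec:greedy} develops the convergence theory for a class of ill-conditioned losses. Section~\ref{sec:loss} shows that \eqref{eq:loss} belongs to this class. Section~\ref{sec:main} derives the training bounds, and Section~\ref{sec:concl} discusses their limitations.

\section{Greedy Training in the Integrated Cauchy Trial Space}\label{sec:greedy}

\subsection{Atoms, losses and the training rule}

Let $I=[0,1]$ and $H=H^2(0,1)$, and write $\|\cdot\|$ for the $L^2(0,1)$ norm. Real linear functionals are extended complex-linearly when needed. Put
\[
k_\zeta(x)=\frac1{x-\zeta},\qquad \Psi_\zeta(x)=\int_0^xk_\zeta(t)\,dt\qquad(\zeta\notin I).
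\]
For $\zeta=s+i\rho$, the atom \eqref{eq:atom} equals $A\Im\Psi_\zeta+B\Re\Psi_\zeta$ up to a constant. For a finite subset $Z$ of the upper half-plane, let $V(Z)$ be the real span of $1$ and of $\Re\Psi_\zeta,\Im\Psi_\zeta$, $\zeta\in Z$. The networks with at most $m$ atoms form the set $\NN_m=\bigcup_{|Z|\le m}V(Z)$, and $\NN=\bigcup_m\NN_m$.

In this section $J(u)=\|u-u^*\|_Q^2$, where $\|\cdot\|_Q$ is any equivalent Hilbert norm on $H$.

\paragraph{The training rule.} Fix an integer $q\ge1$, a number $\gamma\in(0,1)$ and a finite initial set $Z_0$. Let $u_k$ minimize $J$ over $V_k=V(Z_k)$. Obtain $Z_{k+1}$ by adding at most $q$ points to $Z_k$, in any way such that
\begin{equation}\label{eq:rule}
J(u_k)-J(u_{k+1})\ge\gamma t_k^2,\qquad
t_k^2:=\sup_{|Z|\le q}\Bigl(J(u_k)-\min_{V(Z_k\cup Z)}J\Bigr).
\end{equation}
This is a block version of the weak pre-orthogonal greedy rule \cite{Qian}. It uses only the loss. The functional $F_k=(u^*-u_k,\cdot)_Q$ vanishes on $V_k$, and $J(u_k+w)=J(u_k)-2F_k(w)+\|w\|_Q^2$. Hence
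\begin{equation}\label{eq:gain}
t_k=\sup_{0\ne w\in V_k+\NN_q}\frac{|F_k(w)|}{\|w\|_Q},\qquad
J(u_k)-J(u_{k+1})=\sup_{0\ne w\in V_{k+1}}\frac{F_k(w)^2}{\|w\|_Q^2}.
\end{equation}

\paragraph{Reference seminorms.} Call a positive integrable weight on the unit disc $\D$ \emph{regular} if its values at $z$ and $\zeta$ differ by at most a factor $C_0$ whenever $|z-\zeta|\le\frac12|1-\bar\zeta z|$. The map $\Phi(\xi)=\frac12+\frac14(\xi+\xi^{-1})$ takes $\D$ conformally onto $D=(\C\cup\{\infty\})\setminus I$. Let $\omega$ be a weight on $\C\setminus I$ such that $\omega(\bar z)=\omega(z)$ and $(\omega\circ\Phi)|\Phi'|^2$ is regular. Let $\mathcal A$ be the space of functions $h$ holomorphic on $D$ with $h(\infty)=0$ and $\|h\|_\omega^2=\int|h|^2\omega\,dA<\infty$. For a real or complex network with $w'=\sum_ac_ak_a$, define
\[
|w|_\omega=\sup\Bigl\{\Bigl|\sum_ac_ah(a)\Bigr|:h\in\mathcal A,\ \|h\|_\omega\le1\Bigr\}.
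\]
We assume that the loss is comparable to this seminorm up to two perturbations of finite rank.
\begin{itemize}
\item[(H1)] There is a bounded linear map $\Theta:H\to\R^d$, vanishing on constants, such that
\[
\dist_Q(w,\R)\le C_1|w|_\omega\qquad(w\in\NN,\ \Theta w=0).
\]
\item[(H2)] There is a bounded linear map $\lambda:H\to\R^{p_0}$ such that the norm $\|w\|_P^2=\|w\|_Q^2+|\lambda w|^2$ satisfies
\[
|w|_\omega\le C_1\|w\|_P\quad(w\in\NN),\qquad \|w\|_P\le\kappa\|w\|_Q\quad(w\in H).
\]
\end{itemize}
Constants $C$ in this section depend only on $C_0$ and $C_1$. In particular they do not depend on $\kappa$.

\subsection{Interpolation in the presence of arbitrary zeros}

The atoms already selected appear in the dual space as prescribed zeros. We need an interpolation estimate that is independent of their number and position. Its proof combines a Blaschke-product cutoff in the manner of Dyn'kin \cite{Dyn97} with the damping factor of Jones \cite{Jones}.

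\begin{lem}[Interpolation with bounded cost per node]\label{lem:interp}
Let $\omega$ be a regular weight on $\D$. Let $Y$ be the space of holomorphic functions in $L^2(\D,\omega)$ that vanish on a given finite set, and let $K$ be its reproducing kernel. Suppose that $\varphi$ is holomorphic on $\D$ and $|\varphi(z)|^2\le K(z,z)$. For any $m\ge1$ points of $\D$ there is $\tilde\varphi\in Y$ that agrees with $\varphi$ at these points and satisfies $\|\tilde\varphi\|_\omega^2\le Cm$.
\end{lem}

\begin{proof}
Let $B$ be the Blaschke product with the $m$ points as zeros. Put $\chi=1-|B|^2$ and $\varrho(z)=1-|z|^2$. Hardy's inequality on the disc and the sub-mean-value property give
\begin{equation}\label{eq:hardy}
\int_\D\frac{\chi^2}{\varrho^2}\,dA\le C\int_\D|\nabla\chi|^2dA\le C\int_\D|B'|^2dA\le Cm,
\qquad K(z,z)\omega(z)\le\frac C{\varrho(z)^2}.
\end{equation}

Let $d\nu=\pi^{-1}|B'|^2\varrho\,dA$. Taylor expansion gives $\pi^{-1}\int|g'|^2\varrho\,dA\le\|g\|_\infty^2$ for bounded holomorphic $g$. Applied to $B$ composed with a disc automorphism, this yields $\int\varrho(z)|1-\bar\xi z|^{-2}d\nu(\xi)\le1$ for all $z$. Define
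\[
\alpha_\zeta(z)=\int_{|\xi|\ge|\zeta|}\frac{1+\bar\xi z}{1-\bar\xi z}\,d\nu(\xi),\qquad
\psi_\zeta(z)=e^{\alpha_\zeta(\zeta)-\alpha_\zeta(z)} .
\]
The integrand has real part $(1-|\xi z|^2)|1-\bar\xi z|^{-2}$. Therefore $\Re\alpha_\zeta(\zeta)\le2$ and
\[
\Re\alpha_\zeta(z)\ge G(|\zeta|):=\int_{|\xi|\ge|\zeta|}\frac{\varrho(\xi)}{|1-\bar\xi z|^2}\,d\nu(\xi).
\]
It follows that $|\psi_\zeta|\le e^2$ and
\begin{equation}\label{eq:jones}
\int_\D|\psi_\zeta(z)|^2\frac{\varrho(\zeta)}{|1-\bar\zeta z|^2}\,d\nu(\zeta)\le e^4\int_0^\infty e^{-2G}dG=\frac{e^4}2 .
\end{equation}

For $\zeta$ outside the prescribed zeros, put $h_\zeta=\varphi(\zeta)K(\cdot,\zeta)/K(\zeta,\zeta)$. Then $h_\zeta(\zeta)=\varphi(\zeta)$, $\|h_\zeta\|_\omega\le1$ and $|h_\zeta(z)|^2\le K(z,z)$. Set
\[
\tilde\varphi=\chi^2\varphi+BU,\qquad
U(z)=\frac2\pi\int_\D\chi(\zeta)\overline{B'(\zeta)}\,\frac{\psi_\zeta(z)h_\zeta(z)}{z-\zeta}\,dA(\zeta).
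\]
The function $U$ is continuous, and $\bar\partial U=2\chi\overline{B'}\varphi$ in distributions. Since $\bar\partial\chi^2=-2\chi B\overline{B'}$, the function $\tilde\varphi$ is holomorphic. It equals $\varphi$ where $B=0$, and it vanishes at the prescribed zeros.

Write $U=U_1+U_2$, where $U_1$ is the integral over $|z-\zeta|\le\frac12|1-\bar\zeta z|$. In that region the Schwarz--Pick lemma gives $\chi(\zeta)\le C\chi(z)$ and $|B'(\zeta)|\le C/\varrho(z)$. Also $\int|z-\zeta|^{-1}dA(\zeta)\le C\varrho(z)$ there. Thus
\[
|\chi^2\varphi(z)|+|U_1(z)|\le C\chi(z)K(z,z)^{1/2}.
\]
Cauchy--Schwarz and \eqref{eq:jones} give
\[
|U_2(z)|^2\le C\int_\D\frac{\chi(\zeta)^2}{\varrho(\zeta)^2}|h_\zeta(z)|^2\,dA(\zeta).
\]
Integrating the squares against $\omega$ and using \eqref{eq:hardy} proves the claim.
\end{proof}

\subsection{From single atoms to blocks}

In the loss norm, an atom can be much larger than in the reference seminorm, because its tails are penalized. The next lemma shows that $d+1$ atoms acting together remove this effect, regardless of its size.

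\begin{lem}[Blocks control wide networks]\label{lem:block}
Assume \textup{(H1)}, \textup{(H2)} and $q\ge d+1$. Let $V=V(Z)$ for any finite $Z$. Let $F$ be a bounded functional on $H$ that vanishes on $V$ and satisfies $|F(w)|\le t\|w\|_Q$ on $V+\NN_q$. Then
\[
|F(r)|\le C_2\,t\sqrt m\,\|r\|_P\qquad(r\in V+\NN_m,\ m\ge1),
\]
where $C_2\ge1$ depends only on $C_0$ and $C_1$.
\end{lem}

\begin{proof}
\emph{Step 1.} We show that for any bounded functional $G$ on $H$,
\begin{equation}\label{eq:single}
|G|\le t|\cdot|_\omega\text{ on }V+\NN_1
\quad\Longrightarrow\quad
|G|\le Ct\sqrt m\,|\cdot|_\omega\text{ on }V+\NN_m .
\end{equation}
Extend $G|_V$ to $\NN$ with the bound $t|\cdot|_\omega$. By (H2), this extends further to a bounded functional on $H$. Subtracting it and doubling $t$, we may assume that $G$ vanishes on $V$.

The function $\varphi(\zeta)=G(\Psi_\zeta)$ is holomorphic on $D$ and vanishes on $Z\cup\bar Z\cup\{\infty\}$. Let $K$ be the kernel of $Y=\{h\in\mathcal A:h=0\text{ on }Z\cup\bar Z\}$. By duality, $K(\zeta,\zeta)^{1/2}$ is the $|\cdot|_\omega$-distance from $\Psi_\zeta$ to $V+iV$. Taking real or imaginary parts does not increase $|\cdot|_\omega$, because $\omega$ is symmetric. Hence $|\varphi(\zeta)|\le2tK(\zeta,\zeta)^{1/2}$ for nonreal $\zeta$, and on all of $D$ by continuity.

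Let $r\in V+\NN_m$ with $r'=\sum c_ak_a$. At most $2m$ of its poles lie outside $Z\cup\bar Z$. Lemma~\ref{lem:interp}, transported by $\Phi$, gives $\tilde\varphi\in Y$ with $\|\tilde\varphi\|_\omega\le Ct\sqrt m$ and $\tilde\varphi=\varphi$ at all poles of $r'$. Then $G(r)=\sum c_a\tilde\varphi(a)$, which proves \eqref{eq:single}.

\emph{Step 2.} For $y\in\Theta(\NN)$ define
\[
\mathfrak p(y)=\inf\Bigl\{\sum_j\bigl(C_1t|w_j|_\omega+F(w_j)\bigr):\ w_j\in V+\NN_1,\ \sum_j\Theta w_j=y\Bigr\},
\]
where the families are finite. Apply Carath\'eodory's theorem for cones to the vectors
$(\Theta w_j,\,C_1t|w_j|_\omega+F(w_j))\in\R^{d+1}$. It shows that families with at most $d+1$ members suffice.

Take such a family with $y=\Theta r$, where $r\in\NN$. Its sum $w$ lies in $V+\NN_q$, and $\Theta(w-r)=0$. Since $F$ vanishes on constants, (H1) gives
\[
|F(w)|\le t\dist_Q(w,\R)\le t\|r\|_Q+C_1t|r|_\omega+C_1t\sum_j|w_j|_\omega .
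\]
Therefore
\begin{equation}\label{eq:sublin}
\mathfrak p(\Theta r)\ge-t\|r\|_Q-C_1t|r|_\omega .
\end{equation}
In particular $\mathfrak p$ is finite and sublinear.

Now fix $r\in V+\NN_m$. By Hahn--Banach there is a linear form $a$ on $\R^d$ with $a\le\mathfrak p$ on $\Theta(\NN)$ and $a(\Theta r)=\mathfrak p(\Theta r)$. Put $G=F-a\circ\Theta$. The one-member families $\pm w$ show that $|G(w)|\le C_1t|w|_\omega$ on $V+\NN_1$. By \eqref{eq:single}, \eqref{eq:sublin} and (H2),
\[
F(r)=G(r)+\mathfrak p(\Theta r)\ge-Ct\sqrt m\,\|r\|_P .
\]
The same argument applies to $-r$.
\end{proof}

\subsection{Progress on plateaus}

Lemma~\ref{lem:block} involves the larger norm $\|\cdot\|_P$. Used directly, it gives a step count proportional to $\kappa^2$. To avoid this we follow the approximation of the \emph{defect space}
\[
\mathcal E=\{\ell\in H:(\ell,w)_P=0\text{ whenever }\lambda w=0\}.
\]
This is the range of the $P$-adjoint $\lambda^*$, so its dimension is at most $p_0$. The training rule does not use it.

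\begin{thm}[Logarithmic dependence on the conditioning]\label{thm:det}
Assume \textup{(H1)}, \textup{(H2)} and $q\ge d+1$. Put $E=J(0)^{1/2}$, and let $m\ge1$ and $0<\tau\le1/\kappa$. Suppose that, in the $P$-norm, $u^*$ is within $\tau E$ of a member of $\NN_m$, and every $\ell\in\mathcal E$ is within $\tau\|\ell\|_P$ of a member of $\NN_m$. Then every sequence satisfying \eqref{eq:rule} has
\[
J(u_k)^{1/2}\le4\kappa^2\tau E\qquad\text{for }k\ge C\gamma^{-1}m(p_0+1)\log(2/\tau).
\]
\end{thm}

\begin{proof}
Orthogonality in this proof refers to $P$. Let $\Pi_k$ be the projection onto $V_k^\perp$. On $S=\mathcal E+\R u^*$ consider the quadratic forms
\[
M_k(s)=\|\Pi_ks\|_P^2+\tau^2\|s\|_P^2 .
\]
Their determinants relative to $P$ lie between $\tau^{2(p_0+1)}$ and $2^{p_0+1}$. Let $W_k=V_{k+1}\cap V_k^\perp$. Then $M_k(s)-M_{k+1}(s)$ is the squared norm of the projection of $s$ onto $W_k$. With
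\[
\theta_k=\max_{0\ne s\in S}\frac{M_k(s)-M_{k+1}(s)}{M_k(s)}\in[0,1),
\]
we have
\begin{equation}\label{eq:theta}
\det M_{k+1}\le(1-\theta_k)\det M_k,\qquad
(s,w)_P^2\le\theta_kM_k(s)\|w\|_P^2\quad(s\in S,\ w\in W_k).
\end{equation}

\emph{Step 1: the gradient comes from $S$.} Let $e_k=u^*-u_k$. Then $F_k=(y_k,\cdot)_P$ with $y_k=e_k-\lambda^*\lambda e_k$. Since $F_k$ vanishes on $V_k$,
\[
y_k=\Pi_ks_k,\qquad s_k=u^*-\lambda^*\lambda e_k\in S .
\]
Both $\|u^*\|_P$ and $\|\lambda^*\lambda e_k\|_P\le\|e_k\|_P$ are at most $\kappa E$. Thus $\|s_k\|_P\le2\kappa E$, and some $r_k\in\NN_{2m}$ satisfies $\|s_k-r_k\|_P\le2\kappa\tau E$. Moreover $\|e_k\|_Q^2=(y_k,e_k)_P$ gives $\|e_k\|_Q\le\kappa\|y_k\|_P$.

Suppose that $J(u_k)^{1/2}>4\kappa^2\tau E$. Then $\|y_k\|_P>4\kappa\tau E$, so
\begin{equation}\label{eq:big}
M_k(s_k)\le\tfrac54\|y_k\|_P^2,\qquad \|\Pi_kr_k-y_k\|_P\le\tfrac12\|y_k\|_P .
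\end{equation}

\emph{Step 2: a lower bound for the decrease.} By \eqref{eq:big}, $F_k(\Pi_kr_k)\ge\frac12\|y_k\|_P^2$ and $\|\Pi_kr_k\|_P\le\frac32\|y_k\|_P$. Since $\Pi_kr_k\in V_k+\NN_{2m}$, Lemma~\ref{lem:block} and \eqref{eq:rule}--\eqref{eq:gain} give
\begin{equation}\label{eq:low}
J(u_k)-J(u_{k+1})\ge\frac{\gamma\|y_k\|_P^2}{18C_2^2m}.
\end{equation}

\emph{Step 3: an upper bound for the decrease.} Write $w\in V_{k+1}$ as $w_0+w_1$ with $w_0\in V_k$ and $w_1\in W_k$. Let $a\in\R^{p_0}$ be a unit vector and $\ell=\lambda^*a$. By (H2), $|\lambda v|^2\le(1-\kappa^{-2})\|v\|_P^2$ for all $v$, so $\|\ell\|_P^2\le1-\kappa^{-2}$. By \eqref{eq:theta} and Cauchy--Schwarz,
\begin{align*}
|a\cdot\lambda w|^2
&\le\Bigl(\|\ell-\Pi_k\ell\|_P\|w_0\|_P+M_k(\ell)^{1/2}\theta_k^{1/2}\|w_1\|_P\Bigr)^2\\
&\le(1+\tau^2)\|\ell\|_P^2\bigl(\|w_0\|_P^2+\theta_k\|w_1\|_P^2\bigr)
\le\|w_0\|_P^2+\theta_k\|w_1\|_P^2 .
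\end{align*}
Hence $\|w\|_Q^2\ge(1-\theta_k)\|w_1\|_P^2$. As $F_k(w)=(s_k,w_1)_P$, we obtain from \eqref{eq:gain}, \eqref{eq:theta} and \eqref{eq:big}
\begin{equation}\label{eq:up}
J(u_k)-J(u_{k+1})\le\frac54\,\frac{\theta_k}{1-\theta_k}\|y_k\|_P^2 .
\end{equation}

The factor $\|y_k\|_P^2$, which may be much smaller than $J(u_k)$, cancels between \eqref{eq:low} and \eqref{eq:up}. Thus
\[
\det M_{k+1}\le\Bigl(1+\frac{\gamma}{23C_2^2m}\Bigr)^{-1}\det M_k .
\]
The bounds on the determinants allow at most $C\gamma^{-1}m(p_0+1)\log(2/\tau)$ such steps. Since $J(u_k)$ is nonincreasing, the theorem follows.
\end{proof}

\section{Layer Structure of the Residual Loss}\label{sec:loss}

From now on we assume \eqref{eq:ass} and $0<\eps\le\eps_0$, where $\eps_0\le1/e$ is small enough in terms of $b$ and $c$. Constants $C$ depend only on $b$ and $c$ unless stated otherwise. The loss \eqref{eq:loss} corresponds to
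\[
\|w\|_Q^2=\|Lw\|^2+w(0)^2+w(1)^2 .
\]
Let $T$ be the set of turning points. For $z\in\C$ and $v\in H^1(0,1)$ put
\[
\delta(z)=\dist(z,I),\qquad\beta(z)=\min\{1,\sqrt\eps+\dist(z,T)\},\qquad
N(v)^2=\eps^2\|v'\|^2+\|\beta v\|^2,
\]
with $\beta=1$ if $T$ is empty. The function $\beta$ is $1$-Lipschitz, $\beta\ge\sqrt\eps$, and $\beta\asymp|b|+\sqrt\eps$ on $I$. The length $\eps/\beta$ interpolates between the two layer thicknesses $\eps$ and $\sqrt\eps$.

\subsection{Stability and coercivity up to low rank}

Fix a small $\vartheta>0$, depending only on $b$ and $c$. Divide $I$ into cells $I_i=[x_{i-1},x_i]$ with $\vartheta/4\le\int_{I_i}\beta^{-1}\le\vartheta/2$. There are at most $Cp$ cells, with $p$ as in \eqref{eq:pars}, and $\vartheta\sqrt\eps/4\le|I_i|\le\vartheta\min_{I_i}\beta$. Define
\[
\lambda w=\Bigl(\sqrt\eps\,w'(0),\ \sqrt\eps\,w'(1),\ \bigl(|I_i|^{1/2}w(x_i)\bigr)_i\Bigr),
\]
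so that $p_0\le Cp$ and $\|w\|_P\le C\|w\|_{H^2}$.

\begin{lem}[Norm comparison]\label{lem:norms}
For $w\in H$,
\[
N(w')+\|w\|\le C\|w\|_P,\qquad \|w\|_P\le C\eps^{-3/2}\|w\|_Q .
\]
In particular, \eqref{eq:bvp} is uniquely solvable, and $\|w\|_{H^2}\le C\eps^{-1}\|w\|_P$.
\end{lem}

\begin{proof}
Integration by parts gives
\[
\|-\eps w''+bw'\|^2=\eps^2\|w''\|^2+\|bw'\|^2-\eps\bigl[b(w')^2\bigr]_0^1+\eps\int_0^1b'(w')^2 .
\]
Use $\eps\|w'\|^2\le a\eps^2\|w''\|^2+C_a\|w\|^2$ with small $a$. This yields
\[
N(w')^2\le C\bigl(\|Lw\|^2+\|w\|^2+\eps w'(0)^2+\eps w'(1)^2\bigr),
\]
with $C$ independent of $\vartheta$. Also $\|w\|^2\le2\sum_i|I_i|w(x_i)^2+2\vartheta^2\|\beta w'\|^2$. The first estimate follows for small $\vartheta$.

The barrier $\phi=1+\|b\|_\infty+\int_0^xb$ satisfies $\phi\ge1$ and $L\phi\ge b^2+c-\eps|b'|\ge1/C$. The maximum principle therefore gives
\[
\|y\|_\infty\le|y(0)|+|y(1)|+C\|Ly\|_\infty .
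\]
Apply this to $y=w-w_1$, where $-\eps w_1''=Lw$ and $w_1(0)=w_1'(0)=0$. Since $\|w_1\|_{C^1}\le C\eps^{-1}\|Lw\|$ and $Ly=-bw_1'-cw_1$, we get $\|w\|_\infty\le C\eps^{-1}\|w\|_Q$.

Finally, integrate $\eps w''=(bw)'+(c-b')w-Lw$ from a point where $w'=w(1)-w(0)$. This gives $\eps\|w'\|_\infty\le C(\|w\|_\infty+\|Lw\|)$, and the second estimate follows.
\end{proof}

\subsection{A weight adapted to both layer scales}

Define
\[
\omega=\eps^{-2}\delta\,(1+s)^{-5},\qquad s=\beta\delta/\eps .
\]
The functions $\delta$, $\beta$ and $\omega$ vary by bounded factors on each disc $|\zeta-z|\le\delta(z)/2$. Away from any fixed neighbourhood of $I$ we have $\omega\asymp\eps^3\delta^{-4}$, while $|\Phi'(\xi)|^2\asymp|\xi|^{-4}$ near $0$. By Koebe's distortion theorem, $(\omega\circ\Phi)|\Phi'|^2$ is regular, with $C_0$ independent of $\eps$.

We also need
\begin{equation}\label{eq:vert}
\int_\R(\beta^2\omega)(x+iy)\,dy\le C\qquad(x\in\R).
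\end{equation}
Indeed, $\beta^2\omega=\delta^{-1}s^2(1+s)^{-5}$. The range $|y|\le\delta(x)$ contributes at most $2$. For $y\ge\delta(x)$ we have $\partial_y\log s\ge1/(2\delta)$, so this range contributes at most $2\int_0^\infty s(1+s)^{-5}ds$. Negative $y$ is symmetric.

\begin{lem}[The reference seminorm of the residual loss]\label{lem:weight}
Hypotheses \textup{(H1)} and \textup{(H2)} hold with $d=3n$, $p_0\le Cp$, $\kappa=C\eps^{-3/2}$, and $C_1$ independent of $\eps$.
\end{lem}

\begin{proof}
Let $w\in\NN$ and $v=w'=\sum c_ak_a$. We may assume $v\ne0$.

\emph{Proof of \textup{(H2)}.} By Lemma~\ref{lem:norms} it suffices to show $|w|_\omega\le CN(v)$. We use a pseudoanalytic extension \cite{Dyn93}. Suppose $U$ is Lipschitz, compactly supported, and equal to $v$ in a complex neighbourhood of $I$. For $h\in\mathcal A$, the residue theorem and Green's formula give
\begin{equation}\label{eq:green}
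\Bigl|\sum c_ah(a)\Bigr|=\frac1\pi\Bigl|\int h\,\bar\partial U\,dA\Bigr|
\le\|h\|_\omega\Bigl(\int\frac{|\bar\partial U|^2}\omega\,dA\Bigr)^{1/2}.
\end{equation}

Reflect $v$ about two points just outside $I$ and cut it off on the scale $\eps/\beta$. This gives a Lipschitz function $\tilde v$ on $\R$, equal to $v$ near $I$, with $\eps\|\tilde v'\|_{L^2(\R)}+\|\beta\tilde v\|_{L^2(\R)}\le CN(v)$. Fix a complex-valued $g\in C_c^\infty(-1,1)$ with $\int g=1$ and $\int tg(t)\,dt=i$, and put
\[
U_0(x+iy)=\int\tilde v(x+yt)g(t)\,dt .
\]
Then $\bar\partial U_0=\frac12\int\tilde v'(x+yt)(1+it)g(t)\,dt$. This kernel has mean zero, so Plancherel's theorem gives $\int|\bar\partial U_0|^2|y|^{-1}dA\le C\|\tilde v'\|_{L^2(\R)}^2$.

Let $\chi$ be a fixed Lipschitz function of $s$, equal to $1$ for $s\le1/20$ and to $0$ for $s\ge1/10$. On its support, $1/\omega\le C\eps^2/\delta$ and $|y|\le\delta\le\eps/(10\beta)\le\beta/10$. Hence $\beta(x+yt)\asymp\beta(x+iy)$ there for $|t|\le1$. Where $\nabla\chi\ne0$ we have $\delta\asymp\eps/\beta$ and $|\nabla\chi|^2/\omega\le C\beta^3/\eps$. Consequently
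\[
\int\frac{|\bar\partial(\chi U_0)|^2}\omega\,dA
\le C\eps^2\|\tilde v'\|_{L^2(\R)}^2+C\|\beta\tilde v\|_{L^2(\R)}^2\le CN(v)^2 .
\]
Near $I$, the difference $v-U_0$ is $O(y^2)$ and its gradient is $O(|y|)$. Take $U=\chi U_0+\chi_r(v-U_0)$ in \eqref{eq:green}, where $\chi_r$ is a cutoff to $\{\delta<r\}$ with gradient $O(1/r)$. The $\bar\partial$-derivative of the added term is $O(\delta)$, so its contribution tends to zero with $r$. This proves (H2).

\emph{Proof of \textup{(H1)}.} Let $z_1,\dots,z_n$ be the points of $T+i\sqrt\eps$. Let $X$ consist of the midpoints of the components of $I\setminus T$ and of those endpoints of $I$ that lie in $T$. Then $|X|=n+1$. Let $\Theta w=0$ express the following $3n$ linear conditions: $w$ is constant on $X$, and $v$ is $N$-orthogonal to $\Re k_{z_j}$ and $\Im k_{z_j}$ for all $j$.

Suppose $\Theta w=0$, and subtract a constant so that $w=0$ on $X$. Apply Hardy's inequality, $\int_0^aw^2\le4\int_0^ax^2(w')^2$ when $w(a)=0$, on each side of each turning point. It gives $\|w\|+|w(0)|+|w(1)|\le C\|\beta v\|$. Hence $\|w\|_Q\le CN(v)$, and it remains to show $N(v)\le C|w|_\omega$.

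Put $f_0=\beta v/N(v)$ and $f_1=\eps v'/N(v)$, both of norm at most $1$. Define
\[
\varphi(z)=\int_0^1\bigl(\beta f_0k_z+\eps f_1k_z'\bigr)dx .
\]
Then $\sum c_a\varphi(a)=N(v)$, so we need only $\|\varphi\|_\omega\le C$. On $\{\delta\ge2\}$, both $|\varphi|$ and $\int\omega$ are bounded.

For $\delta\le2$, let $R(z)=\prod_j(z-z_j)$ and let $l_j$ be the Lagrange polynomials for the nodes $z_j$. Then
\begin{equation}\label{eq:lagr}
k_z(x)-\sum_jl_j(z)k_{z_j}(x)=\frac{R(z)}{R(x)}\,k_z(x).
\end{equation}
Write $\mathcal Cg(z)=\int_0^1gk_z\,dx$. Since $\varphi(z_j)=0$, subtracting $\sum_jl_j\varphi(z_j)$ gives
\[
\varphi=R\;\mathcal C(\beta f_0/R)-\eps(\mathcal Cf_1)'+\eps\sum_jl_j\,(\mathcal Cf_1)'(z_j).
\]
We bound the three terms in $L^2(\{\delta\le2\},\omega)$.

For the first, $|R|\le C\beta$ on $\{\delta\le2\}$ and $|R|\ge\beta/C$ on $I$. The bound follows from \eqref{eq:vert} and the Hardy-space maximal inequality $\int_\R\sup_{y\ne0}|\mathcal Cg(x+iy)|^2dx\le C\|g\|^2$.

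For the second, $\eps^2\omega\le\delta$, and
\[
\int|(\mathcal Cf_1)'|^2\delta\,dA\le C\int|(\mathcal Cf_1)'|^2|y|\,dA\le C\|f_1\|^2 .
\]
Here the first inequality follows from the subharmonicity of $|(\mathcal Cf_1)'|^{2/3}$ and H\"older's inequality on the discs $|\zeta-z|\le\delta(z)/2$. The second follows from Plancherel's theorem.

The third term is $O(\eps^{1/4})$ pointwise. Since $\beta(x+iy)\ge\beta(x)$, estimate \eqref{eq:vert} gives $\int_{\delta\le2}\omega\,dA\le C\int_{-2}^3\beta^{-2}dx\le C\eps^{-1/2}$. This completes the proof.
\end{proof}

\subsection{Approximation of the defect space}

For an interval $I'$ and an aperture $a\in(0,1]$, define the rhombus
\[
\Diamond(I')=\{z:\Re z\in I',\ |\Im z|<a\dist(\Re z,\partial I')\}.
\]
Constants in the next two lemmas may also depend on $a$. The first is a version of the classical clustered-pole construction \cite{New64,GT}, with control of derivatives.

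\begin{lem}[Piecewise analytic functions]\label{lem:rat}
Given a partition of $I$ into $\nu$ intervals and $0<\tau\le1/2$, there is a set $Z$ with $|Z|\le C\nu\log^2(\nu/\tau)$ and the following property. If $u\in H$ extends holomorphically from each interval to its rhombus, with $|u'|+|u''|\le A$ there, then $\dist_{H^2}(u,V(Z))\le A\tau$.
\end{lem}

\begin{proof}
Let $v_1$ be the piecewise linear interpolant of the continuous function $v=u'$. On the boundary of each rhombus, $|v-v_1|\le CA\delta$. Write $v_1=v(0)+\sum_ic_i(x-y_i)_+$, where the $y_i$ are partition points and $|c_i|\le2A$. Apply Cauchy's formula to $v-v_1$ on each rhombus, to $z-y_i$ on $\Diamond([y_i,2])$, and to $v(0)$ on $\Diamond([-1,2])$. This gives
\[
v=\int_\Gamma g(z)k_z\,dz,\qquad|g|\le CA\delta,
\]
where $\Gamma$ consists of $O(\nu)$ segments that approach $I$ only at the fixed angle $\arctan a$.

We have $\|k_z\|_{H^1}\le C\delta^{-3/2}$ on $\Gamma$. So the integral converges in $H^1$, and the part with $\delta<r$ has norm at most $CA\nu\sqrt r$. Discard this part, with $\sqrt r$ a small multiple of $\tau/\nu$. Split the rest into $O(\nu\log(\nu/\tau))$ segments, each shorter than a tenth of its distance from $I$.

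On each segment, replace $z\mapsto k_z$ by its Lagrange interpolant at $M$ nonreal nodes of that segment. By the identity \eqref{eq:lagr} for these nodes, the $H^1$ error is at most $CM10^{-M}\delta^{-3/2}$. The total interpolation error is at most $CA\nu M10^{-M}$, so $M=O(\log(\nu/\tau))$ suffices. Take real parts and integrate in $x$.
\end{proof}

\begin{lem}[Continuation into rhombi]\label{lem:ode}
Let $I'$ be a subinterval of a cell $I_i$, and let $g$ be bounded and holomorphic on $\Diamond(I')$. Suppose that $Ly=g$ or $L^*y=g$ on $I'$, where $L^*$ is the formal adjoint. Then $y$ extends holomorphically, and
\[
\sup_{\Diamond(I')}\bigl(|y|+|y'|+|y''|\bigr)\le\eps^{-C}\Bigl(\max_{\partial I'}(|y|+|y'|)+\sup_{\Diamond(I')}|g|\Bigr).
\]
\end{lem}

\begin{proof}
The adjoint has the form of $L$ with coefficients $-b$ and $c-b'$. The sign of $c$ is not used below, so it suffices to treat $L$. For small $\vartheta$ the coefficients are holomorphic near the rhombus. Thus $y$ extends, and $y,y'$ are continuous on its closure.

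If $\dist(I_i,T)\le\sqrt\eps$, the rhombus has diameter $O(\sqrt\eps)$ and $b=O(\sqrt\eps)$ on it. Gronwall's inequality in the variable $z/\sqrt\eps$ gives the claim.

Otherwise $|b|\asymp\beta_i:=\min_{I_i}\beta$ on $I_i$. For small $\vartheta$, we have $|b-b(x_i)|\le|b(x_i)|/10$ on the rhombus. Let $x_*$ be the right endpoint of $I'$ if $b(x_i)>0$, and the left endpoint otherwise. Along any segment from $x_*$ into the rhombus, $\Re(b\,dz)\le-\beta_i|dz|/C$. The formula
\[
y'(z)=y'(x_*)e^{\int_{x_*}^zb/\eps}+\frac1\eps\int_{x_*}^ze^{\int_\xi^zb/\eps}(cy-g)(\xi)\,d\xi
\]
then gives $\sup|y'|\le|y'(x_*)|+C\beta_i^{-1}(\sup|y|+\sup|g|)$, with $C$ independent of $\vartheta$ and $a$. Also $\sup|y|\le|y(x_*)|+\vartheta\beta_i\sup|y'|$. For small $\vartheta$ these two inequalities bound $y$ and $y'$, and the equation bounds $y''$.
\end{proof}

\begin{lem}[The defect space needs few atoms]\label{lem:defect}
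For $0<\tau\le1$ there is a set $Z$, depending only on $L$ and $\tau$, with $|Z|\le Cp\log^2\frac1{\eps\tau}$ and
\[
\dist_P(\ell,V(Z))\le\tau\|\ell\|_P\qquad(\ell\in\mathcal E).
\]
\end{lem}

\begin{proof}
Let $\|\ell\|_P=1$ and $\psi=L\ell$, so that $\|\psi\|\le1$. Test functions supported inside a cell lie in $\ker\lambda$. Hence $L^*\psi=0$ in each cell. Since $|I_i|\ge\vartheta\sqrt\eps/4$, this equation and the interpolation inequality for $\psi'$ give $\|\psi\|_{C^1(I_i)}\le\eps^{-C}$. Lemma~\ref{lem:norms} gives $\|\ell\|_{C^1(I)}\le\eps^{-C}$.

Apply Lemma~\ref{lem:ode} with $a=1$, first to $L^*\psi=0$ and then to $L\ell=\psi$. It shows that $|\ell'|+|\ell''|\le\eps^{-C}$ on every $\Diamond(I_i)$. Lemma~\ref{lem:rat} with tolerance $\eps^C\tau$ finishes the proof.
\end{proof}

\section{Training Bounds in the Convection-Dominated Regime}\label{sec:main}

Throughout this section, $J$ is the loss \eqref{eq:loss}, and $p,\Lambda,\sigma_m$ are as in \eqref{eq:pars}. The sequence $(u_k)$ is any sequence satisfying \eqref{eq:rule} with $q\ge3n+1$.

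\subsection{Training from the empty network}

\begin{thm}[Arbitrary data]\label{thm:main}
Assume \eqref{eq:ass}, $0<\eps\le\eps_0$ and $Z_0=\emptyset$. For all $f\in L^2(0,1)$, $g_0,g_1\in\R$, $m\ge1$ and $0<\eta\le1$,
\[
J(u_k)^{1/2}\le C\eps^{-9/2}\sigma_m+\eta J(0)^{1/2}
\qquad\text{for }k\ge C\gamma^{-1}p\Lambda(m+p\Lambda^2).
\]
The constants $C$ and $\eps_0$ depend only on $b$ and $c$.
\end{thm}

\begin{proof}
We may assume $E=J(0)^{1/2}>0$. Let $\sigma>\sigma_m$ and $\tau=\max\{\kappa\sigma/E,\ \eta/(4\kappa^2)\}$, with $\kappa$ from Lemma~\ref{lem:weight}. We claim that $J(u_k)^{1/2}\le4\kappa^2\tau E$ for the stated $k$.

If $\tau>1/\kappa$, this follows from $J(u_k)\le E^2$. Otherwise $\log(2/\tau)\le C\Lambda$. By Lemma~\ref{lem:defect}, the hypotheses of Theorem~\ref{thm:det} hold with $m+Cp\Lambda^2$ atoms, which proves the claim. Finally $4\kappa^2\tau E\le4\kappa^3\sigma+\eta E$. Let $\sigma\downarrow\sigma_m$.
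\end{proof}

Call the data \emph{layered} with parameters $(\nu,a,A)$ if $|g_0|,|g_1|\le\eps^{-A}$ and $I$ has a partition into at most $\nu$ intervals with the following property: $f$ extends holomorphically from each interval to its rhombus of aperture $a$, and $|f|\le\eps^{-A}$ there. The data and the partition may depend on $\eps$. Examples include piecewise analytic sources with jumps, and sources built from $\tanh((x-x_0)/\rho)$, $e^{-(x-x_0)^2/\rho^2}$ or $e^{-(1-x)/\rho}$ with amplitudes polynomial in $1/\eps$. The training rule is given neither $x_0$ nor $\rho$.

\begin{thm}[Polylogarithmic training]\label{thm:layer}
Assume \eqref{eq:ass}, $0<\eps\le\eps_0$, $Z_0=\emptyset$ and layered data. For $0<\eta\le1$,
\[
J(u_k)^{1/2}+\|u_k-u^*\|_{H^2(0,1)}\le\eta
\qquad\text{for }k\ge\frac C\gamma\Bigl(1+n\log\frac1\eps\Bigr)^2\log^3\frac1{\eps\eta}.
\]
Here $C$ depends only on $b,c,\nu,a,A$, and $u_k$ has at most $qk$ atoms.
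\end{thm}

\begin{proof}
Lemma~\ref{lem:norms} gives $\|u^*\|_{H^2}\le\eps^{-C}$. The common refinement of the cells and the partition of the data has at most $Cp$ intervals. By Lemma~\ref{lem:ode}, $|(u^*)'|+|(u^*)''|\le\eps^{-C}$ on their rhombi. For any fixed $A'$, Lemma~\ref{lem:rat} then gives $\sigma_m\le\eps^{A'}\eta$ with $m\le Cp\Lambda^2$.

Apply Theorem~\ref{thm:main} with this $m$ and with $\eps^{A'}\eta$ in place of $\eta$. We have $J(0)\le3\eps^{-2A}$ and $\|u_k-u^*\|_{H^2}\le C\eps^{-5/2}J(u_k)^{1/2}$. A sufficiently large $A'$ therefore gives the result.
\end{proof}

\subsection{Near-best training after a warm start}

The factor $\eps^{-9/2}$ in Theorem~\ref{thm:main} matters for rough data. It disappears once the defect space has been resolved.

\begin{thm}[Diffusion-independent contraction]\label{thm:warm}
Assume \eqref{eq:ass} and $0<\eps\le\eps_0$. There is a set $Z_0$, depending only on $L$, with $|Z_0|\le Cp\log^2(1/\eps)$, such that training from $Z_0$ satisfies
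\[
J(u_k)\le\sigma_m^2+e^{-\gamma k/(Cm)}J(0)
\]
for all $f\in L^2(0,1)$, $g_0,g_1\in\R$, $k\ge0$ and $m\ge1$. The constant depends only on $b$ and $c$.
\end{thm}

\begin{proof}
Take $Z_0$ from Lemma~\ref{lem:defect} with $\tau=1/(2\kappa)$. For $w\in H$ put $w_1=\Pi_kw$ and $w_0=w-w_1$. For a unit vector $a$, the function $\ell=\lambda^*a$ satisfies $\|\ell\|_P^2\le1-\kappa^{-2}$ and $\|\Pi_k\ell\|_P\le1/(2\kappa)$. Cauchy--Schwarz gives $|\lambda w|^2\le\|w_0\|_P^2+\frac14\|w_1\|_P^2$. Hence $\|\Pi_kw\|_P^2\le\frac43\|w\|_Q^2$.

Let $r\in\NN_m$ and $w=r-u_k$. Lemma~\ref{lem:block} gives $|F_k(w)|=|F_k(\Pi_kw)|\le Ct_k\sqrt m\,\|w\|_Q$. Therefore
\[
J(u_k)-J(r)=2F_k(w)-\|w\|_Q^2\le Cm\,t_k^2 .
\]
By \eqref{eq:rule}, the positive part of $J(u_k)-\sigma_m^2$ contracts by the factor $1-\gamma/(Cm)$ at every step.
\end{proof}

\subsection{A lower bound}

Some growth as $\eps\to0$ is unavoidable for this loss, whatever the optimizer. The proof adapts the finite-difference argument for rational approximation of $e^{-t}$ due to Newman \cite{New74}.

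\begin{prop}[Logarithmically many atoms are necessary]\label{prop:lower}
Let $Lu=-\eps u''+u'$, $f=0$, $g_0=0$, $g_1=1$ and $\eps\le1/5$. There is an absolute constant $C$ such that every $u\in\NN_M$ with $J(u)\le1/25$ has $M+1\ge C^{-1}\log(1/\eps)$. Moreover, every $H$-convergent expansion $u^*=\sum_jw_j$ with $w_j\in\NN_1$ has $\sum_j\|w_j\|_Q\ge C^{-1}\eps^{-1/2}$.
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{eq:newman}
\sqrt\eps\,|u'(1)|\le C^{M+1}\|Lu\|\qquad(u\in\NN_M,\ 4M+1\le1/\eps).
\end{equation}
Variation of constants gives
\[
u'(x)=u'(1)e^{(x-1)/\eps}+y(x),\qquad y(x)=\frac1\eps\int_x^1e^{(x-\xi)/\eps}Lu(\xi)\,d\xi,
\]
with $\|y\|_\infty\le\eps^{-1/2}\|Lu\|$ and $\|y\|_{L^1}\le\|Lu\|$. Write $u'(1-\eps t)=A(t)/B(t)$ with polynomials of degree at most $j=2M$.

Let $\Delta$ be the forward difference with unit step, and put $|B|_*=\max_i|\Delta^iB(0)|$. The polynomial $S=(e^{-1}-1+e^{-1}\Delta)^{j+1}B$ satisfies $|S|_*\ge(1-2/e)^{j+1}|B|_*$. Since $\Delta^{j+1}A=0$,
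\[
u'(1)e^{-t}S(t)=-\Delta^{j+1}\bigl[B(t)\,y(1-\eps t)\bigr].
\]
Evaluate at $t=0,\dots,j$, and use $|B(i)|\le2^i|B|_*$ and $|S|_*\le2^j\max_{0\le i\le j}|S(i)|$. This gives $|u'(1)|\le C^{M+1}\|y\|_\infty$, proving \eqref{eq:newman}.

If $J(u)\le1/25$, then $u(1)-u(0)-\|y\|_{L^1}\ge1/2$, so $u'(1)\ge1/(2\eps)$. The first claim now follows from \eqref{eq:newman}, and it is immediate when $4M+1>1/\eps$. The second follows from \eqref{eq:newman} with $M=1$ and from $(u^*)'(1)\ge1/\eps$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For one-dimensional problems satisfying \eqref{eq:ass} with layered data, greedy minimization of the unweighted residual loss resolves outflow layers, turning-point layers and source-induced layers. The number of steps and the final width are polylogarithmic in the inverse diffusion and the inverse tolerance. The reason is that a nearly optimal step reduces a fixed Gram determinant by a definite factor, even when it barely changes the loss.

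The results count training steps rather than arithmetic operations. Each step requires a global search, up to the factor $\gamma$, in $2q$ variables, with exact integration and exact linear least squares. Nothing is asserted about gradient descent, quadrature errors or rounding. Turning points with $c=0$ are excluded; they occur in Tasks 2 and 4 of \cite{GLX} and can make the problem exponentially ill-conditioned. It remains open whether single-atom steps suffice in the presence of turning points, what the optimal power of the logarithm is, and whether a similar theorem holds for ridge atoms in several dimensions.

\end{document}
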